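# The Price of Fixed Ordering Costs in Fully Distribution-Free Profit Maximization

Claude

*Autonomous unpublished manuscript*

Wagner showed that fixed ordering costs can rule out a finite strict performance ratio for a durable product with backlogged demand. We determine what can still be guaranteed when the margin $m$, fixed cost $K$, holding cost $h$ and shortage cost $s$ do not vary over time. Let $H=hs/(h+s)$.

We first allow an additive term in the performance ratio, with the horizon unknown. If $h\le s$, then at every ratio $\rho\ge 1+s/m$ a deterministic strategy needs an additive term of $KH/m$ per period in the long run. This rate is attained if also $m\ge\max\{2h,s^2/h\}$. For all data, the best randomized rate lies between $KH/(2m)$ and $(1+s/m)^2KH/(2m)$.

We then compare the profit lost to fixed costs with the economic order quantity (EOQ) cost of the realized total demand. For all data we find the exact best multiple, for deterministic and randomized strategies and for known and unknown horizons. For deterministic strategies and a known horizon, its square is the growth rate of a weighted Catalan sequence.

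*Key words:* inventory theory; distribution-free; online optimization; fixed ordering cost; lower bounds

*MSC2000 subject classification:* Primary: 90B05; secondary: 90C47

## 1. Introduction

A firm sells a durable product, orders at the start of each period, and learns that period's demand only afterwards. Unmet demand is backlogged, and nothing is assumed about future demand. Wagner [12] introduced the performance ratio to compare this firm's profit with that of a clairvoyant one. Without fixed ordering costs, he recommends ordering the previous period's demand. With fixed costs, he gives a two-period instance that has no finite ratio [12, Lemma 4.4]. He asks whether randomization can overcome such limitations [12, §5].

That impossibility argument concerns the strict ratio, which has no additive term. Wagner's general definition permits one, and his multi-period theorem for perishable products is proved with a term that can grow linearly with the horizon. Such a term makes a finite ratio easy to obtain for durable products too, because it can pay for an order in every period. The question is how much of this expense is unavoidable. We answer it with lower bounds and matching or nearly matching strategies.

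The closest other work is Wagner [13], which minimizes cost under the same information structure. Most competitive analyses of lot sizing use different models. In dynamic TCP acknowledgment (Dooly et al. [3], Karlin et al. [9], Harada et al. [7]) and make-to-order replenishment (Buchbinder et al. [1]), no stock can be held. Van den Heuvel and Wagelmans [11] study heuristics that may add newly seen demand to an earlier lot. In Moseley et al. [10], only demand that has been announced can be served early. Gallego et al. [5] study minimax policies under partial information about demand distributions, and Dobson [2] studies the EOQ model with uncertain parameters. We know of no earlier determination of the quantities studied here.

Several of our tools are borrowed. Lemma 2.2 adapts the classical fact that fixed-lot policies have a uniformly distributed inventory position (Hadley and Whitin [6]). Lemma 2.3 is a variant of the balancing rule of [3]. Our use of a continuous potential to find the exact cost of not knowing a scale parameter has a counterpart in online learning (Harvey et al. [8]).

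### 1.1. Contributions

All data are time-invariant throughout.

Our first results concern the *loss rate*, which is the long-run additive term per period when the horizon is unknown. Fix any ratio $\rho\ge1+s/m$; smaller ratios are unattainable. If $h\le s$, no deterministic strategy has a loss rate below
$$b=\frac{K}{m}\cdot\frac{hs}{h+s},$$
however large $\rho$ is. If also $m\ge\max\{2h,s^2/h\}$, the rate $b$ is attained (Theorem 3.1). The gap between the optimal strategy's order-up-to level and its reorder point is $K/m$, the break-even quantity that Wagner found for a single period.

Randomization reduces the rate to $b/2$, up to a factor $(1+s/m)^2$ (Theorem 3.2). Strategies that never hold stock can be worse by an arbitrarily large factor.

Our second results concern guarantees that scale with the total demand $D_n$ over $n$ periods. We ask for the smallest $\gamma$ such that fixed costs reduce profit by at most $\gamma$ times the EOQ cost $\sqrt{2KHnD_n}$, plus a constant, on every demand sequence. With $\kappa=s/h$, Theorems 4.1 and 4.2 give these exact values of the infimum of $\gamma^2$.

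| | Deterministic | Randomized |
|---|---|---|
| Horizon unknown | $2(1+\kappa)$ | $1+\kappa$ |
| Horizon known | $\Gamma(\kappa)\in(2,4)$ | $\tilde\Gamma(\kappa)\in(1,2)$ |

Here $\Gamma(\kappa)=\lim_k u_k^{1/k}$, where
$$u_1=1,\qquad u_k=\frac{k+2\kappa}{2(k+\kappa)}\sum_{j=1}^{k-1}u_ju_{k-j}\quad(k\ge2),\tag{1}$$
and $\tilde\Gamma(\kappa)$ is defined by the differential equation (7).

**Outline of this paper.** Section 2 gives the model and three cost estimates. Section 3 treats the loss rate and §4 the comparison with the EOQ cost. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

The unit revenue and unit cost satisfy $r>c>0$, and $h,s,K>0$. Put
$$m=r-c,\quad \nu=\frac sm,\quad \kappa=\frac sh,\quad H=\frac{hs}{h+s},\quad \theta_0=\frac{s}{h+s},\quad b=\frac{KH}{m}.$$
Note that $s=(1+\kappa)H$. Define $g(x)=hx^++sx^-$ and
$$G(\theta)=h\theta^2+s(1-\theta)^2=H+(h+s)(\theta-\theta_0)^2 .$$
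Constants in $O(\cdot)$ may depend on the data and on fixed auxiliary parameters, but not on the horizon or the demands.

### 2.2. The model

We use Model (3) of [12]. Starting from $I_0=0$, the player orders $q_i\ge0$ in period $i$ and reaches the level $y_i=I_{i-1}+q_i$. Demand $d_i\ge0$ then leaves the inventory $I_i=y_i-d_i$. Let
$$D_n=\sum_{i\le n}d_i,\qquad C_n=\sum_{i\le n}\bigl(K\mathbf 1_{\{q_i>0\}}+g(I_i)\bigr).$$
We call $C_n$ the *cost* and $g(I_i)$ the *carrying cost* of period $i$. Always $g(I_i)\le g(y_i)+sd_i$. Total sales are $D_n-I_n^-$ and total purchases are $D_n+I_n$, so the profit is
$$Z=mD_n-C_n-mI_n^--cI_n^+.\tag{2}$$

### 2.3. Online and offline problems

A *plan* is any sequence of orders, and $Z^*(\mathbf d)$ is the largest profit of a plan. An online *strategy* chooses $q_i$ from $d_1,\dots,d_{i-1}$. As in [12], it does not know $n$ unless we say so. For a randomized strategy, the demands may depend on the strategy but not on its random choices. We assume that expected orders are finite, since otherwise $\mathbb EZ=-\infty$. A plan or strategy is *stockless* if $y_i\le0$ for all $i$, almost surely.

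Wagner's generalized performance ratio [12, (5)] requires $-Z\le(\rho-1)Z^*+\beta$. We read his Assumption 2.4 as restricting the demands to those with $Z^*>0$, as in the proof of his Theorem 3.1. The smallest valid additive term of a strategy is then
$$\beta_n(\rho)=\sup\bigl\{-\mathbb EZ(\mathbf d)-(\rho-1)Z^*(\mathbf d):\ \mathbf d\in\mathbb R^n_+,\ Z^*(\mathbf d)>0\bigr\}.$$
Its *loss rate* at ratio $\rho$ is $\limsup_n\beta_n(\rho)/n$.

If $\mathbf d=(0,\dots,0,z)$ and $z\to\infty$, then $Z^*/z\to m$ and $\mathbb EZ/z\to-s$. Hence $\beta_n(\rho)=\infty$ whenever $\rho<1+\nu$.

### 2.4. Three cost estimates

**Lemma 2.1.** *Suppose that demand equals $\lambda$ in each of $L$ consecutive periods. From any initial inventory, every plan costs at least $L(\sqrt{2KH\lambda}-H\lambda/2)-K$ in these periods. A stockless plan costs at least $L\sqrt{2Ks\lambda}-K$.*

*Proof of Lemma 2.1.* Start a new run of periods at each order. In a run of $k$ periods, the inventories form an arithmetic progression with difference $\lambda$. Its carrying cost is convex and piecewise linear in the first term, so the minimum is attained when some term is zero. With $j$ positive and $j'=k-1-j$ negative terms, the carrying cost is
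$$\tfrac\lambda2\bigl(hj(j+1)+sj'(j'+1)\bigr)\ge\tfrac\lambda2Hk(k-1),$$
because $hj^2+sj'^2\ge H(k-1)^2$ and $h,s\ge H$. Every run except possibly the first pays $K$, and $K+\lambda Hk^2/2\ge k\sqrt{2KH\lambda}$. Summing over runs gives the first claim. A stockless run has carrying cost at least $\lambda sk^2/2$, which gives the second. □

For $Q>0$ and $\theta\in[0,1]$, the *random-phase rule* starts from zero inventory and draws $U$ uniformly from $J=(-(1-\theta)Q,\theta Q]$. Let $v(x)$ be the point of $J$ congruent to $U-x$ modulo $Q$. The rule sets $y_i=\max\{-D_{i-1},v(D_{i-1})\}$.

**Lemma 2.2.** *The random-phase rule is feasible. It satisfies $|y_i|\le Q$, $\mathbb EI_i^+\le\theta^2Q/2$, and*
$$\mathbb EC_L\le K+KD_{L-1}/Q+LQG(\theta)/2+sD_L .$$
*Moreover, some offline plan has $I_L\le Q$ and cost at most $K+KD_L/Q+LQG(\theta)/2$.*

*Proof of Lemma 2.2.* Write $x+v(x)=U+Qk(x)$, where $k(x)$ is a nondecreasing integer with $k(0)=0$. Each $v(x)$ is uniform on $J$, so $\mathbb Ek(x)=x/Q$. The cumulative order through period $i$ is $(U+Qk(D_{i-1}))^+$. Hence the rule is feasible and places at most $1+k(D_{L-1})$ orders.

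The level $y_i$ lies between $v=v(D_{i-1})$ and $v^+$. Therefore $\mathbb Eg(y_i)\le\mathbb Eg(v)=QG(\theta)/2$ and $\mathbb EI_i^+\le\mathbb Ev^+=\theta^2Q/2$. This proves the online bounds. For the offline plan, set $I_i=\max\{-D_i,v(D_i)\}$ and choose a value of $U$ that is no worse than average. □

The *square-root rule* works in cycles that start at level $0$. Let $X_k$ be the backlog after the $k$th period of a cycle. The cycle ends as soon as $skX_k\ge K$, and the backlog is ordered in the next period.

**Lemma 2.3.** *The square-root rule satisfies $-K/s\le y_i\le0$ and $C_L\le2\sqrt{KsLD_{L-1}}+sD_L+3K$.*

*Proof of Lemma 2.3.* The bound on $y_i$ is immediate. A complete cycle of length $k$, with the order that clears it, costs at most
$$K+s(k-1)X_{k-1}+sX_k\le2K+sX_k\le2\sqrt{KskX_k}+sX_k .$$
Sum over the cycles completed in the first $L-1$ periods and apply the Cauchy–Schwarz inequality. An incomplete cycle costs less than $K$, and period $L$ costs at most $2K+sd_L$. □

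## 3. The additive term in the performance ratio

Let $S=b/h$ and $B=b/s$, so that $S+B=K/m$. The *break-even strategy* works in cycles, each of which opens with an order up to $S$. A cycle ends as soon as the backlog is at least $B$, or at least $1+m/s$ of its periods have ended with a backlog.

The main results of this section are the next two theorems.

**Theorem 3.1.** *Let $\rho\ge1+s/m$ and $h\le s$. Every deterministic strategy has loss rate at least $b$. If also $m\ge\max\{2h,s^2/h\}$, the break-even strategy has $\beta_n(\rho)\le bn+O(1)$, so its loss rate is best possible.*

**Theorem 3.2.** *Let $\rho\ge1+s/m$. Every randomized strategy has loss rate at least $b/2$, and a random-phase rule has loss rate at most $(1+s/m)^2b/2$. Every stockless strategy, randomized or not, has loss rate at least*
$$\frac{2KH}{m+H/2}\bigl(\sqrt{1+\kappa}-1\bigr).$$

Under all the conditions of Theorem 3.1, the last bound is at least $\frac85(\sqrt{1+\kappa}-1)b$. An optimal strategy must therefore hold stock once $s\ge2h$.

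### 3.1. Two reductions

The following lemmas remove the effect of the last period.

**Lemma 3.1.** *Suppose that a strategy has $|y_i|=O(1)$. Suppose also that for all $n$ and $\mathbf d$, some plan with cost $\bar C_n$ and final stock $O(1)$ satisfies*
$$\mathbb EC_n+\nu\bar C_n\le(m+s)D_n+\ell n+O(1).$$
*Then $\beta_n(\rho)\le\ell n+O(1)$ for every $\rho\ge1+\nu$.*

*Proof of Lemma 3.1.* Take the plan for the first $n-1$ periods, and in period $n$ order whatever is needed to meet all demand. By (2), $Z^*\ge mD_n-\bar C_{n-1}-O(1)$. The strategy earns $Z\ge mD_{n-1}-C_{n-1}-sd_n-O(1)$. Since $\nu m=s$, the terms in $d_n$ cancel, and $-\mathbb EZ-\nu Z^*\le\ell n+O(1)$. Larger ratios follow because $Z^*>0$. □

**Lemma 3.2.** *Fix a strategy, a ratio $\rho\ge1+\nu$, and a bounded infinite demand sequence. Suppose that on this sequence the strategy has $\mathbb EC_n\ge mD_n+\ell n-O(1)$, and every plan has $C_n\ge mD_n+\mu n-O(1)$, where $\mu\ge0$. Then the loss rate is at least $\ell+\nu\mu$.*

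*Proof of Lemma 3.2.* We change the last demand so that the offline player barely makes a profit. The function $f(z)=Z^*(d_1,\dots,d_{n-1},z)$ is Lipschitz, and (2) gives
$$mz-Kn\le f(z)\le mz-\mu n+O(1).$$
Hence there is a $z_n=O(n)$ with $0<f(z_n)\le O(1)$, and it satisfies $mz_n\ge\mu n-O(1)$.

The strategy does not know $n$, so on this instance $y_1,\dots,y_n$ are the same as on the infinite sequence. Since $I_n^-\ge z_n-y_n^+$, equation (2) yields
$$Z\le mD_{n-1}-C_{n-1}-sz_n+(m+s)y_n^+ .$$
Therefore
$$\beta_n(\rho)\ge(\ell+\nu\mu)n-(m+s)\mathbb Ey_n^+-O(1).\tag{3}$$

Equation (2) also gives $\beta_n(\rho)\ge\mathbb EC_{n-1}-O(n)$. So if the loss rate is less than $+\infty$, then $\mathbb EC_n=O(n)$. Because $C_n\ge h\sum_{i\le n}(y_i^+-d_i)$, the quantity $\mathbb Ey_n^+$ is bounded along a subsequence. Apply (3) along that subsequence. □

### 3.2. Deterministic strategies

*Proof of Theorem 3.1. Lower bound.* The adversary must make the player lose $b$ per period while leaving the offline player essentially no profit. Call period $i$ *cheap* if $-B<y_i<S$, and let $\tau=\lfloor m/h\rfloor$. In every $(\tau+1)$th cheap period, set $d_i=y_i+B$. Set all other demands to zero. Positive demands are then smaller than $K/m$ and more than $m/h$ periods apart.

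Cut the first $n$ periods into segments after each positive demand. Define the *gain* of a segment as $m$ times its demand, plus $b$ times its length, minus its carrying cost. A period that is not cheap, or that has positive demand, has carrying cost at least $b$. At most $\tau$ periods of a segment are of neither kind. Hence every gain is at most $K+\tau b\le K+mS\le2K$.

A segment other than the first and last starts with inventory $-B$. It therefore contains an order no later than its first cheap period. If this is its only order, all its cheap periods have the same level $y$. Since $g(y)\ge b-h(S-y)$, the gain is then at most
$$m(y+B)+\tau h(S-y)\le m(S+B)=K .$$
Thus, outside the first and last segments, the gain never exceeds the fixed costs paid. It follows that $C_n\ge mD_n+bn-4K$.

Now take any plan, and supply its final backlog by a free extra order in period $n+1$. Match supply to demand in first-in, first-out order. A unit ordered in period $j$ and demanded in period $i$ accounts for a carrying cost of at least $h|i-j|$, because $h\le s$. So the margin on the demand served by order $j$, net of carrying cost, is at most
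$$\frac Km\sum_{i:\,d_i>0}(m-h|i-j|)^+\le K .$$
The inequality holds because at most two terms are nonzero, and two terms $i,i'$ sum to at most $2m-h|i-i'|<m$. Hence every plan has $C_n\ge mD_n-K$. Lemma 3.2 applies with $\ell=b$ and $\mu=0$.

*Upper bound.* Put $p=m+s$. The hypotheses imply $s\le m$, and they give
$$\nu s\le h,\qquad \nu h\le s,\qquad ph\le m^2 .$$
A cycle of the break-even strategy consists of periods with $0\le I_i\le S$, followed by $k$ periods with backlogs $0<X_1\le\dots\le X_k$. Its demand is $S+X_k$. The comparison plan for Lemma 3.1 orders this whole demand in the first backlog period. It places no order in a final cycle that has no backlog period.

In a period with $I_i\ge0$, the comparison plan has backlog $S-I_i$. The weighted carrying cost is therefore $hI_i+\nu s(S-I_i)\le b$. In the $j$th backlog period it is $sX_j+\nu h(X_k-X_j)$. The weighted fixed cost is $(1+\nu)K=p(S+B)$. A complete cycle thus contributes at most
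$$E=p(B-X_k)+\sum_{j=1}^k\bigl[s(X_j-B)+\nu h(X_k-X_j)\bigr]$$
to $C_n+\nu\bar C_n-pD_n-bn$.

*Case 1* ($X_k<B$). Then $k\ge p/s$, and each bracket is at most $s(X_k-B)$. Hence $E\le(p-ks)(B-X_k)\le0$.

*Case 2* ($X_k\ge B$). Then $k-1<p/s$. For $j<k$ we have $X_j<B$, so the $j$th bracket is at most $\nu h(X_k-B)$. Hence $E\le(X_k-B)(-m+ph/m)\le0$.

In an incomplete cycle every weighted carrying cost is at most $b$, so that cycle contributes at most $(1+\nu)K$. Finally, $-B<y_i\le S$. Lemma 3.1 applies with $\ell=b$. □

### 3.3. Randomized strategies

*Proof of Theorem 3.2.* For the upper bound, use Lemma 2.2 with $\theta=\theta_0$ and $Q=(1+\nu)K/m$, both for the strategy and for the comparison plan. This gives
$$\mathbb EC_n+\nu\bar C_n\le(m+s)D_n+(1+\nu)^2bn/2+O(1),$$
and Lemma 3.1 applies.

For the lower bounds, let $\bar m=m+H/2$. With constant demand $\lambda=KH/(2\bar m^2)$, Lemma 2.1 allows $\ell=\mu=KH/(2\bar m)$ in Lemma 3.2. The loss rate is therefore at least $(b/2)(m+s)/\bar m\ge b/2$.

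With constant demand $\lambda=2KH/\bar m^2$, Lemma 2.1 allows $\mu=0$. For a stockless strategy it allows $\ell=\sqrt{2Ks\lambda}-\bar m\lambda$, which is the stated bound. □

## 4. Guarantees at every demand volume

The loss rate is decided by demands near break-even. On larger demands, lots of size $K/m$ can spend the whole margin on fixed costs. We now ask for one strategy that does well at all volumes.

When $K=0$, Wagner's rule $q_i=d_{i-1}$ earns $Z^0=(m-s)D_n-md_n$. Define the *overhead* of a strategy as $R=Z^0-Z$. By (2),
$$C_n-sD_n-md_n\le R\le C_n-sD_n+r|y_n|.\tag{4}$$
The *EOQ factor* of a class of strategies is the infimum of the $\gamma$ for which some strategy in the class and some constant $A$ satisfy
$$\mathbb ER\le\gamma\sqrt{2KHnD_n}+A\qquad\text{for all }n\text{ and all }\mathbf d\ge\mathbf 0.\tag{5}$$
When the horizon is known, the strategy may depend on $n$, but $A$ may not.

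Lemma 2.1 with $\lambda=1/n$ shows that even a clairvoyant player has factor at least $1$. By Lemma 2.2, a randomized player who is told both $n$ and $D_n$ has factor $1$. The theorems below therefore measure the value of knowing these two numbers.

### 4.1. Unknown horizon

**Theorem 4.1.** *If the horizon is unknown, the EOQ factor is $\sqrt{2(1+\kappa)}$ for deterministic strategies and $\sqrt{1+\kappa}$ for randomized strategies.*

*Proof of Theorem 4.1.* We must show that the best coefficients of $\sqrt{nD_n}$ are $2\sqrt{Ks}$ and $\sqrt{2Ks}$. Fix $\varepsilon\in(0,1/4]$.

*Lower bounds.* If $\mathbb Ey_i^+>0$ after some demands, then zero demand from period $i$ onward makes the overhead linear in $n$, while $D_n$ stays fixed. So a strategy satisfying (5) is stockless. Lemma 2.1 with $\lambda=1/n$ then gives the randomized bound.

Against a deterministic stockless strategy, keep the backlog at $X=\varepsilon K/s$ by setting $d_i=y_i+X$. Each demand is at most $X$, and after period 1 it is positive only if an order was placed. Thus $C_n\ge K(D_n/X-1)+sXn$. By (4),
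$$R\ge(1-\varepsilon)KD_n/X+sXn-O(1)\ge2(1-\varepsilon)\sqrt{KsnD_n}+\varepsilon sXn-O(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$.

*Upper bounds.* Lemma 2.3 and (4) give the deterministic bound.

The randomized strategy uses the square-root rule through the first period $i\ge1/\varepsilon$ with $iD_i\ge1$. If this phase has run for $L$ periods, then either $L\le\lceil1/\varepsilon\rceil$ or $LD_{L-1}<2$. In both cases Lemma 2.3 bounds its cost by $sD_L+O(1)$.

The remaining time is divided into rounds. A round that starts after period $i$, with $x=D_i$, clears the backlog and runs a fresh random-phase rule with $\theta=0$ and $Q=\sqrt{2Kx/(si)}$. It ends with the first period $j$ for which $j\ge(1+\varepsilon)i$ or $D_j\ge(1+\varepsilon)x$.

Let $V(i,x)=\sqrt{2Ksix}$. Its partial derivatives at $(i,x)$ are $sQ/2$ and $K/Q$. Since $j\le(1+2\varepsilon)i$ and $D_{j-1}\le(1+\varepsilon)x$, Lemma 2.2 bounds the expected cost of the round by
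$$(1+\varepsilon)\bigl(V(j,D_j)-V(i,x)\bigr)+s(D_j-x)+2K.\tag{6}$$
Each complete round multiplies $iD_i$ by at least $1+\varepsilon$, so the terms $2K$ sum to at most $\varepsilon\sqrt{nD_n}+O(1)$. If period $n$ lies in a round, then $|y_n|\le Q\le\varepsilon\sqrt{2KnD_n/s}$. Sum (6), apply (4), and let $\varepsilon\to0$. □

### 4.2. Known horizon

The constant $\Gamma$ was defined by (1). To define $\tilde\Gamma$, consider the equation
$$2(1-u)u'=1+\Bigl[\bigl(\sqrt\kappa-\sqrt{(1+\kappa)\zeta}\,\bigr)^+\Bigr]^2,\qquad \zeta=\frac{2u(1-u)}{\sigma},\tag{7}$$
for a function $u(\sigma)$. For small $\sigma>0$ it is solved by $u=1-\sqrt{1-\sigma}$. Continue this solution, and let $1/\tilde\Gamma$ be the point at which it reaches $1$. Appendix A shows that both constants are well defined.

**Theorem 4.2.** *If the horizon is known, the EOQ factor is $\sqrt{\Gamma(\kappa)}$ for deterministic strategies and $\sqrt{\tilde\Gamma(\kappa)}$ for randomized strategies.*

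We prove the theorem through four lemmas. The idea is to allow the player a cost of about $\sqrt{nx}\,w(t)$ once a fraction $t$ of the horizon has passed and demand $x$ has arrived. A backlog can be cleared at any time, so its size is governed by the derivative $w'(t)$. Stock may have to be held until the end, so its size is governed by the chord slope
$$\chi(t)=\frac{w(1)-w(t)}{1-t},\qquad\chi(1)=w'(1).$$

Call a continuous function $w$ on $[0,1]$ a *profile* if $w(0)=0$, if $w'$ is continuous and positive on $(0,1]$, and if $\chi$ is nonincreasing. The next lemma is proved in Appendix A.

**Lemma 4.1.** *(i) There is a concave profile with $w(1)=\sqrt{2KH\Gamma}$ and*
$$w\,(\chi/h+w'/s)=2K\quad\text{on }(0,1].$$

*(ii) There is a profile with $w(1)=\sqrt{2KH\tilde\Gamma}$ and*
$$ww'=KG(\theta),\qquad\theta=\min\bigl\{\theta_0,\sqrt{w\chi/(Kh)}\bigr\}\quad\text{on }(0,1].$$

*(iii) We have $1<\tilde\Gamma<2<\Gamma<4$. The pair $(\tilde\Gamma,\Gamma)$ tends to $(1,2)$ as $\kappa\to0$ and to $(2,4)$ as $\kappa\to\infty$.*

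Given a profile and $\varepsilon\in(0,1/4]$, put $N=n/(1-\varepsilon)$ and $t_i=\varepsilon+i/N$, so that $t_n=1$. Define
$$W(i,x)=\sqrt{Nx}\,w(t_i),\qquad\xi=\sqrt{x/N},\qquad Q(i,x)=\frac{2K\xi}{w(t_i)}=\frac{K}{\partial_xW(i,x)} .$$
On $[\varepsilon,1]$, the functions $w$, $w'$ and $\chi$ are uniformly continuous and bounded away from zero. Because $\chi$ is nonincreasing,
$$W(k,x)-W(i,x)\ge(k-i)\,\xi\chi(t_i)\quad\text{for }i\le k\le n,\text{ with equality at }k=n.\tag{8}$$

**Lemma 4.2.** *Fix a profile and consider either the deterministic or the randomized strategies.*

*(U) Suppose that for each $\varepsilon$ there is an $M$ such that, for all large $n$, some strategy satisfies*
$$\mathbb EC_n\le(1+4\varepsilon)W(n,x_n)+sD_n+O(1),\qquad|y_n|=O\bigl(1+\sqrt{x_n/N}\bigr)$$
*on all demands, where $x_i=D_i+M/N$. Then the EOQ factor is at most $w(1)/\sqrt{2KH}$.*

*(L) Suppose that for each $\varepsilon$ and all large $n$, every strategy has a demand vector with $D_n=O(1)$ and*
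$$(1+2\varepsilon)\mathbb EC_n\ge W(n,x_n)-W(0,1)-o(\sqrt n),$$
*where $x_i=D_i+1$. Then the EOQ factor is at least $w(1)/\sqrt{2KH}$.*

*Proof of Lemma 4.2.* For (U), combine (4) with $W(n,x_n)\le w(1)(\sqrt{ND_n}+\sqrt M)$ and $\sqrt{x_n/N}=O(W(n,x_n)/n)$. For the finitely many small horizons, order $q_i=d_{i-1}$, which has $R\le Kn$.

For (L), inequality (4) gives
$$\mathbb ER\ge\frac{w(1)-w(\varepsilon)}{1+2\varepsilon}\sqrt{n(1+D_n)}-o(\sqrt n).$$
In both cases let $\varepsilon\to0$. □

### 4.3. Deterministic strategies with a known horizon

**Lemma 4.3.** *The profile of Lemma 4.1(i) satisfies (U) and (L) for deterministic strategies.*

*Proof of Lemma 4.3.* For $0\le i<n$, define
$$S(i,x)=\frac{\xi\chi(t_i)}{h},\qquad B(i,x)=\frac{W(i+1,x)-W(i,x)}{s}.$$
Both are proportional to $\sqrt x$ and, by concavity, nonincreasing in $i$. Also $\xi w'(t_{i+1})\le sB(i,x)\le\xi w'(t_i)$. For large $n$, Lemma 4.1(i) therefore gives
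$$(1-\varepsilon)Q(i,x)\le S(i,x)+B(i,x)\le Q(i,x).\tag{9}$$

*Proof of (L).* Let $\eta=\varepsilon K/w'(\varepsilon)$. In period $i+1$, with $x=x_i$, the adversary observes $y=y_{i+1}$ and acts as follows.

- If $y\ge S(i,x)$, the demand is zero now and in all later periods.
- If $y\le-B(i,x)$, the demand is zero now.
- Otherwise the period is *cheap*. Counting from the last positive demand, or from the start, the adversary lets $\tau=\lfloor\eta/\xi\rfloor$ cheap periods pass without demand. In the next cheap period it issues $d=y+(1+\varepsilon)B(i,x)$.

By (9), $d\le(1+\varepsilon)Q(i,x)$, so $d/x=O(1/\sqrt{Nx})$. For large $n$ this gives $B(i,x+d)\le(1+\varepsilon)B(i,x)$. No later period is then cheap until the player orders again. Hence the number of positive demands exceeds the number of orders by at most one.

Since $\tau+1\ge\eta/\xi$, we also have $d/x=O((\tau+1)/N)$. Each positive demand uses its own $\tau+1$ periods, so $\ln x_n\le\sum d/x=O(1)$. Thus $D_n=O(1)$.

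It remains to compare the growth of $W(i,x_i)$ with the cost.

- Once the first case occurs, the remaining holding cost covers the remaining growth, by (8).
- In the second case, the carrying cost covers the growth $sB(i,x)$.
- In a period with demand $d>0$, the growth is $sB(i,x+d)+W(i,x+d)-W(i,x)$. The carrying cost covers the first term, and the rest is at most $dK/Q(i,x)\le(1+\varepsilon)K$.
- Over each group of at most $\tau$ cheap periods without demand, the growth is at most $\tau\xi w'(\varepsilon)\le\varepsilon K$.

Altogether $W(n,x_n)-W(0,1)\le(1+2\varepsilon)C_n+3K$.

*Proof of (U).* Choose $M$ so large that $Q(i,x)\le\varepsilon x$ whenever $x\ge M/N$. The strategy works in cycles. A cycle that starts after period $i$ opens with an order up to $S(i,x_i)$. It ends with the first $j>i$ such that $I_j\le-B(j,x_i)$, or with $j=n$.

The periods $k$ of the cycle with $y_k\ge0$ form an initial stretch, and in each of them $g(y_k)\le hS(i,x_i)$. In each of the other periods, $g(y_k)\le sB(k-1,x_i)$. By (8) and the definition of $B$, the carrying cost of the cycle is at most
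$$W(j,x_i)-W(i,x_i)+s(x_j-x_i).$$

If $j<n$, then $x_j-x_i\ge S(i,x_i)+B(j,x_i)\ge(1-\varepsilon)Q(j,x_i)$. Hence
$$W(j,x_j)-W(j,x_i)\ge\frac{(1-\varepsilon)K}{\sqrt{1+\varepsilon}}\ge\frac{K}{1+4\varepsilon},$$
which pays for the order. Summing over cycles gives $C_n\le(1+4\varepsilon)W(n,x_n)+sD_n+K$. The bound on $|y_n|$ holds because $S$ and $B$ are $O(\xi)$. □

### 4.4. Randomized strategies with a known horizon

**Lemma 4.4.** *The profile of Lemma 4.1(ii) satisfies (U) and (L) for randomized strategies.*

*Proof of Lemma 4.4.* With $Q=Q(i,x)$ and $\theta=\theta(t_i)$, Lemma 4.1(ii) says that
$$QG(\theta)/2=\xi w'(t_i),\qquad h\theta^2Q/2\le\xi\chi(t_i),\tag{10}$$
and the second relation is an equality whenever $\theta<\theta_0$.

*Proof of (L).* Divide the horizon into blocks of $\lceil n^{3/4}\rceil$ periods. For a block that starts after period $i$, freeze $\xi$, $Q$ and $\theta$ at $(i,x_i)$, and put
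$$\hat h=\frac{s(1-\theta)}{\theta},\qquad\hat H=\frac{\hat hs}{\hat h+s}=s(1-\theta),\qquad\lambda=\frac{\hat HQ^2}{2K}.$$
Here $h\le\hat h=O(1)$, with $\hat h=h$ when $\theta=\theta_0$. Also $\hat H-(\hat h-h)\theta^2=G(\theta)$.

Let the demand be $\lambda$ in each period of the block. Since $\lambda=O(x_i/n)$, all the $x_i$ are $O(1)$. Let $k^*$ be the first period $k$ with
$$h\,\mathbb EI_k^+>\sqrt{x_k/N}\,\chi(t_k),$$
or $k^*=n$ if there is none. Replace all demands after $k^*$ by zero. This choice depends on the strategy but not on its random choices. By (8), the expected holding cost after $k^*$ covers the remaining growth of $W$.

Consider the $L$ periods of a block that precede $k^*$. In each of them, (10) and its equality case give
$$(\hat h-h)\,\mathbb EI_k^+\le(\hat h-h)\theta^2Q/2+o(n^{-1/2}).$$
Apply Lemma 2.1 with holding cost $\hat h$, and subtract the extra holding cost. Since $\sqrt{2K\hat H\lambda}=K\lambda/Q+\hat HQ/2$, the true expected cost of these periods is at least
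$$L\bigl(K\lambda/Q+QG(\theta)/2-o(n^{-1/2})\bigr)-O(1).$$

By (10), $W$ grows by $K\lambda/Q+QG(\theta)/2+o(n^{-1/2})$ in each such period. All error terms are uniform over the $O(n^{1/4})$ blocks, and period $k^*$ adds $O(1)$ to $W$. Hence $\mathbb EC_n\ge W(n,x_n)-W(0,1)-o(\sqrt n)$.

*Proof of (U).* We choose a large constant $\Lambda$ first and a much larger $M$ afterwards. Stock cannot be discarded, so the strategy lets it run out before changing parameters. Time is divided into rounds, each starting with no stock on hand. For a round that starts after period $i$, freeze $x=x_i$, $\xi$, $Q$ and $\theta$. The round has two parts, either of which may be cut off at period $n$.

- The *active part* clears the backlog and runs a fresh random-phase rule with parameters $Q,\theta$. It ends with the first $j$ such that $j-i\ge\Lambda/\xi$ or $x_j-x\ge\Lambda\xi$.
- The *passive part* clears the backlog and simulates the square-root rule on the subsequent demand. Whenever the simulation orders, the strategy clears its actual backlog, if any. This part ends with the first $k$ such that $x_k-x_j\ge Q$. No stock is then left.

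The times $i,j,k$ depend only on the demands. In the passive part, the actual backlog is at most the simulated one, and the stock is at most $I_j^+$. By Lemmas 2.2 and 2.3 and by (10), the expected cost of the round, apart from $s(x_k-x)$, is at most
$$\frac{K(x_{j-1}-x)}{Q}+(j-i)\xi w'(t_i)+(k-j)\xi\chi(t_i)+2\sqrt{Ks(k-j)Q}+6K.\tag{11}$$

Let $\Delta=W(k,x_k)-W(i,x)$. Since $W$ is a product of increasing functions,
$$\Delta\ge[W(i,x_j)-W(i,x)]+[W(j,x)-W(i,x)]+[W(k,x)-W(j,x)].$$
We have $(x_{j-1}-x)/x\le\Lambda/\sqrt M$ and $t_j-t_i\le\Lambda/\sqrt M+1/N$. For large $M$ and $n$, uniform continuity and (8) therefore bound the first three terms of (11) by $1+\varepsilon$ times the three brackets, in order.

By the arithmetic–geometric mean inequality, the fourth term is at most
$$\varepsilon(k-j)\xi\chi(t_j)+\frac{KsQ}{\varepsilon\xi\chi(t_j)}.$$
Hence (11) is at most $(1+2\varepsilon)\Delta+A_0$, where $A_0$ does not depend on $\Lambda$ or $M$.

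In every round but the last, the active part is complete. For $M\ge\Lambda^2$, this gives
$$\Delta\ge\Lambda\min\Bigl\{\min_{[\varepsilon,1]}w',\ w(\varepsilon)/4\Bigr\}.$$
Choose $\Lambda$ so that the right side is at least $A_0/\varepsilon$. Summing over rounds gives $\mathbb EC_n\le(1+3\varepsilon)W(n,x_n)+sD_n+A_0$. Finally, $|y_n|\le Q+K/s$ for the last value of $Q$. □

*Proof of Theorem 4.2.* Combine Lemmas 4.1–4.4. □

## 5. Future research

The EOQ factors are settled for all time-invariant data, but the loss rate is not. We have not found the exact deterministic rate when $s<h$ or when $m<\max\{2h,s^2/h\}$. Our randomized bounds agree only in the limit $s/m\to0$. It would also be useful to extend both analyses to the time-varying and discounted data of [12].

## Appendix A. Proof of Lemma 4.1

*The constant $\Gamma$.* The weight in (1) lies between $1/2$ and $(1+\kappa)/(2+\kappa)$. Thus $u_k/2$ is supermultiplicative, and $\Gamma=\lim u_k^{1/k}=\sup_k(u_k/2)^{1/k}$ exists. Comparison with the Catalan recurrence gives
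$$2\le\Gamma\le\frac{4(1+\kappa)}{2+\kappa}<4.$$
In particular, $\Gamma\to2$ as $\kappa\to0$. As $\kappa\to\infty$, each $u_k$ tends to the $(k-1)$th Catalan number, so the formula with the supremum shows that $\Gamma\to4$.

Let $u(\sigma)=\sum_ku_k\sigma^k$ on $[0,1/\Gamma)$. By symmetry,
$$\sum_{j=1}^{k-1}(j+\kappa)u_ju_{k-j}=(k/2+\kappa)\sum_{j=1}^{k-1}u_ju_{k-j}.$$
So (1) is equivalent to
$$(1-u)(u'+\kappa u/\sigma)=1+\kappa.\tag{12}$$
The function $u$ is increasing and strictly convex, and (12) forces $u<1$.

Suppose that the limit of $u$ at $1/\Gamma$ were below $1$. Then (12) would be a regular analytic differential equation there, and $u$ would continue analytically past that point. This contradicts Pringsheim's theorem [4, Theorem IV.6]: a power series with nonnegative coefficients and a finite positive radius of convergence is singular at that radius. Hence $u(\sigma)\to1$.

Since $u/\sigma<u'$, equation (12) gives $(1-u)u'>1$. Integrating yields $\Gamma>2$.

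Now set
$$w(t)=\sqrt{2KH\Gamma}\,\bigl(1-u(\sigma)\bigr),\qquad\sigma=(1-t)/\Gamma.\tag{13}$$
This is a concave profile, and
$$ww'=2KH(1-u)u',\qquad w\chi=2KH(1-u)u/\sigma.\tag{14}$$
By (12), $w(\chi/h+w'/s)=2KH(1+\kappa)/s=2K$. This proves (i).

*The constant $\tilde\Gamma$.* Equation (7) is locally Lipschitz where $\sigma>0$ and $0<u<1$. Its left side equals $-\frac{d}{d\sigma}(1-u)^2$, and its right side lies in $[1,1+\kappa]$. So the solution increases to $1$ at a point $1/\tilde\Gamma\in[1/(1+\kappa),1]$. Near that point $\zeta\to0$ and the right side exceeds $1$. Therefore $1<\tilde\Gamma\le1+\kappa$, and $\tilde\Gamma\to1$ as $\kappa\to0$.

We claim that $\zeta<1$ throughout. Initially $\zeta=2(1-u)/(2-u)<1$. At a first point with $\zeta=1$, equation (7) would give $u'=u/\sigma$ and hence $\zeta'=-2uu'/\sigma<0$, which is impossible.

The claim and (7) imply $u'>u/\sigma$, so $u/\sigma$ is increasing. Applied where $u=1/2$, the claim gives $\sigma>1/2$, so $\tilde\Gamma<2$.

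For $\sigma\ge\sigma_1>1/2$ we have $\zeta\le1/(2\sigma_1)<1$. There the right side of (7) tends to infinity uniformly as $\kappa\to\infty$. Its integral over $(0,1/\tilde\Gamma)$ is $1$, so $\tilde\Gamma\to2$. This completes (iii).

Finally, define $w$ by (13), using $\tilde\Gamma$ and this solution $u$. It is a profile because $u/\sigma$ is increasing, and (14) still holds. Thus $w\chi/(Kh)=\theta_0\zeta$. With $\theta=\min\{\theta_0,\sqrt{\theta_0\zeta}\}$, we obtain
$$G(\theta)=H+s\bigl[(\sqrt{\theta_0}-\sqrt\zeta)^+\bigr]^2,$$
which is $H$ times the right side of (7). Hence $ww'=KG(\theta)$, proving (ii). □

## References

[1] Buchbinder, N., T. Kimbrel, R. Levi, K. Makarychev, M. Sviridenko. 2008. Online make-to-order joint replenishment model: Primal dual competitive algorithms. *Proc. 19th ACM-SIAM Sympos. Discrete Algorithms*, 952–961.

[2] Dobson, G. 1988. Sensitivity of the EOQ model to parameter estimates. *Oper. Res.* **36**(4) 570–574.

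[3] Dooly, D. R., S. A. Goldman, S. D. Scott. 2001. On-line analysis of the TCP acknowledgment delay problem. *J. ACM* **48**(2) 243–273.

[4] Flajolet, P., R. Sedgewick. 2009. *Analytic Combinatorics*. Cambridge University Press, Cambridge, UK.

[5] Gallego, G., J. K. Ryan, D. Simchi-Levi. 2001. Minimax analysis for finite-horizon inventory models. *IIE Trans.* **33**(10) 861–874.

[6] Hadley, G., T. M. Whitin. 1961. A family of inventory models. *Management Sci.* **7**(4) 351–371.

[7] Harada, T., Y. Kawase, H. Sumita. 2026. Simultaneous competitive and regret guarantees for TCP acknowledgment. arXiv:2610.13571.

[8] Harvey, N. J. A., C. Liaw, E. Perkins, S. Randhawa. 2020. Optimal anytime regret for two experts. *Proc. 61st IEEE Sympos. Foundations of Computer Science*.

[9] Karlin, A. R., C. Kenyon, D. Randall. 2003. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* **36**(3) 209–224.

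[10] Moseley, B., A. Niaparast, R. Ravi. 2024. Putting off the catching up: Online joint replenishment problem with holding and backlog costs. arXiv:2410.18535.

[11] Van den Heuvel, W., A. P. M. Wagelmans. 2010. Worst-case analysis for a general class of online lot-sizing heuristics. *Oper. Res.* **58**(1) 59–67.

[12] Wagner, M. R. 2010. Fully distribution-free profit maximization: The inventory management case. *Math. Oper. Res.* **35**(4) 728–741.

[13] Wagner, M. R. 2011. Online lot-sizing problems with ordering, holding and shortage costs. *Oper. Res. Lett.* **39** 144–149.
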